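# On Separation and Linearity for Finite-Field Adder Channels with Independent Noise: A Counting Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider correlated i.i.d. sources sent losslessly over a multiple access channel that adds its inputs in a finite field and suffers input-independent i.i.d. additive noise or erasures. Ray, Effros, Médard, Koetter, Ho, Karger and Abounadi showed that source-channel separation holds on this network and that random linear codes are optimal for it.

We prove this theorem from one counting lemma and the weak law of large numbers. The lemma supplies the source code, the channel code, the joint code and a strong converse, for any number of transmitters and for both kinds of noise at once. The proof quotes no coding theorem and uses no typical sets, mutual information or time sharing. We also give short proofs of the accompanying results on two-user binary channels with input-dependent noise and on erasure broadcast channels without feedback.

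# 1 Introduction

Compressing first and channel coding afterwards can waste the resources of a network. Suppose that two transmitters hold a pair of bits, uniform on $\{00,01,11\}$, and that the receiver observes the integer sum of their binary inputs. Uncoded transmission delivers all $\log_2 3$ bits of the pair, while independent messages can carry only $1.5$ bits per channel use [2].

Ray et al. [1] showed that this loss disappears when the sum is taken in a finite field and the noise, additive or erasure, is independent of the inputs. For i.i.d. sources and noise, their main theorem [1, Theorems 9–13] compares the joint entropy of the sources with the capacity $C$ available to a single transmitter. Below $C$, separate codes succeed, and so do uniformly random linear joint codes. Above $C$, every code fails.

This paper gives a simpler proof. We regard the channel output as a compressed description of the source *and the noise*, since a receiver that recovers the first can subtract to find the second. Over a field with $q$ elements, an output of length $n$ can identify at most $q^n$ source-noise pairs. On the other hand, a random matrix confuses two pairs with different source parts with probability exactly $q^{-n}$. These two facts make up Lemma 1, and the theorem follows by substituting three choices of source and noise into it. The ideas in the lemma are known, and Section 3.1 credits them. Our contribution is the reduction of the whole theorem to this lemma.

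Section 2 defines the network. Section 3 reviews earlier work and proves the lemma. Section 4 proves the main theorem and then turns to input-dependent noise. Section 5 treats erasure broadcast networks, and Section 6 concludes. The proof of the main theorem is contained in Sections 3.2–4.3 and does not use the appendices.

# 2 Multiple access networks and the meaning of separation

## 2.1 The network

Let $\mathbb F$ be a field with $q$ elements. All logarithms and entropies are to base $q$. Transmitter $j\in\{1,\dots,m\}$ observes a source $U_j$ with values in $\mathbb F^d$. The tuple $U=(U_1,\dots,U_m)$ has an arbitrary distribution and is drawn i.i.d. over time. Boldface denotes a block of $n$ letters, so $\mathbf U_j\in\mathbb F^{dn}$.

Transmitter $j$ sends $\mathbf X_j\in\mathbb F^n$. The receiver observes
$$
\mathbf Y=\mathbf X_1+\dots+\mathbf X_m+\mathbf Z \qquad\text{and}\qquad \mathbf S, \tag{1}
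$$
and must reproduce all the sources. Here $Z\in\mathbb F$ is the noise and $S$ is a finitely valued state. The pairs $(Z,S)$ are i.i.d. over time and independent of the sources and inputs. Put
$$
C=1-H(Z\mid S).
$$
Section 3.2 shows that (1) covers both noise models of [1]. The theorems there are stated for $m=q=2$ and $d=1$.

## 2.2 Three kinds of codes

- In a *cooperative code*, each $\mathbf X_j$ is an arbitrary function of all the sources. Randomized codes need no separate treatment, since their randomness can be fixed at its best value.
- In a *joint linear code*, $\mathbf X_j=M_j\mathbf U_j$ for a matrix $M_j$.
- In a *separate linear code*, $\mathbf X_j=B_jA_j\mathbf U_j$. The source code $(A_j)$ is designed from the source distribution and a vector of rates. The channel code $(B_j)$ is designed from the channel and the same rates, and must be reliable for every tuple of messages. The receiver first decodes the messages $A_j\mathbf U_j$ and then decodes the sources from the messages alone.

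Separation holds if cooperative codes can achieve vanishing error probability only when separate codes can.

# 3 Background, Preliminaries, and a Lemma for One Transmitter

## 3.1 Background

Random linear channel codes go back to Elias [3]. Slepian and Wolf [4] determine the rates needed to compress correlated sources separately, and Csiszár [5] attains them with linear maps. We use three standard ideas from this line of work: the uniformity of a random linear image, successive decoding, and the message-independence of a linear code's error probability.

Ray et al. [1] prove separation by comparing multiple access capacity regions with the Slepian–Wolf region. Their linear codes come from a source coding theorem, a channel coding theorem for each noise model, and time sharing. They analyze random joint codes by two further typical-set arguments, each with three kinds of confusion event. Permuter, Weissman and Chen [6, Theorem 8] prove separation for stationary ergodic sources and modulo-additive noise.

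The shortest earlier argument we know is that of Nazer and Gastpar [7], reproduced in [8, Theorem 2], for the more general problem of recovering linear functions of the sources. They observe that linear encoders on a linear channel act as a single encoder, and we use this observation too. Their argument quotes three theorems: linear source coding, linear channel coding, and the point-to-point source-channel converse. To obtain separate codes from it, one must add the Slepian–Wolf theorem. The uniformly random joint ensemble needs a further argument. In our proof, Lemma 1 replaces all of these.

The lemma itself has close antecedents. MacKay and Neal [9] decode source and noise symmetrically. Hayashi and Watanabe [10] study channels that are additive given a receiver state. For these channels, Yaguchi and Hayashi [11, Lemmas 4 and 7] obtain one-shot source-channel bounds by specializing general information-spectrum lemmas based on those of Han [12]. Part (b) of our lemma is essentially their converse, proved here by a direct count. Part (a) is a linear-code counterpart of their direct bound, and it uses the familiar union bound over competitors at least as likely as the truth.

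For input-dependent noise, the extremal example and the reduction to two inputs come from [1, Appendix 3]. Seshadri et al. [13, Section 5.4] also exhibit a binary channel on which cooperation doubles the sum capacity. We have not seen the bit-flipping argument of our Appendix 2 used for the matching upper bound. Our broadcast converse rests on a standard comparison between erasure channels, a version of which appears in [14, Lemma 1]. We prove the form that we need.

## 3.2 Preliminaries

Additive noise is the case of (1) in which $S$ is constant. Then $C=1-H(Z)$.

For erasures of probability $\varepsilon$, let $S=1$ mark an erasure. Let $Z=0$ when $S=0$, and let $Z$ be uniform when $S=1$. Then $C=1-\varepsilon$. The actual erasure receiver sees $\mathbf S$ and only the unerased coordinates of $\mathbf Y$, so any converse for (1) applies to it.

Our decoders for (1) consult $\mathbf y$ only through noise probabilities $p(\mathbf y-\mathbf x\mid\mathbf s)$. If $\mathbf s$ marks $r$ erasures, this probability is $q^{-r}$ when $\mathbf x$ and $\mathbf y$ agree on the unerased coordinates, and $0$ otherwise. The decoders therefore never use an erased coordinate, and they run unchanged on the actual erasure channel.

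A *uniform matrix* has independent uniform entries in $\mathbb F$, drawn independently of everything else. If $M$ is uniform and $w\ne0$, then $Mw$ is uniform, because it contains a nonzero multiple of one column and that column is independent of the others.

## 3.3 One Transmitter and One Receiver

Let $(V,N,T)$ be any finitely valued random triple, consisting of a message $V\in\mathbb F^k$, a noise vector $N\in\mathbb F^\ell$, and receiver side information $T$. Write $p(v,z\mid t)$ for the conditional distribution of $(V,N)$ given $T$, and define the random variable
$$
D=\frac{q^{-\ell}}{p(V,N\mid T)} .
$$

**Lemma 1**

*(a) Let $M$ be a uniform $\ell\times k$ matrix and let $Y=MV+N$. Consider the decoder that outputs the $v$ maximizing $p(v,Y-Mv\mid T)$ and fails in case of a tie. Its error probability, averaged over $M$, is at most $E\min\{1,D\}$.*

*(b) For every encoder $f:\mathbb F^k\to\mathbb F^\ell$, every decoder $g$ and every $K>0$,*
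$$
\Pr\big(g(f(V)+N,\,T)=V\big)\le \Pr(D\le K)+1/K .
$$

*Proof:* (a) Condition on $(V,N,T)=(v,z,t)$. An error requires a pair $(v',z')$ with $v'\ne v$ such that
$$
p(v',z'\mid t)\ge p(v,z\mid t)\qquad\text{and}\qquad M(v'-v)=z-z' .
$$
At most $1/p(v,z\mid t)$ pairs satisfy the inequality. For each of them with $v'\neq v$, the equation has probability $q^{-\ell}$. Hence the conditional error probability is at most $D$.

(b) Condition on $T=t$. A correctly decoded pair $(v,z)$ is determined by its output $y=f(v)+z$, since $v=g(y,t)$ and $z=y-f(v)$. There are therefore at most $q^\ell$ such pairs. Those with $D>K$ have probability less than $q^{-\ell}/K$ each, and so at most $1/K$ in total. □

We apply the lemma to sequences of triples for which $\frac1n\log D$ converges in probability to a constant $\delta$. In each application this convergence is the weak law of large numbers. There are two cases.

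- If $\delta<0$, then $D\to0$ in probability. By (a), the average error probability of a uniform matrix tends to $0$.
- If $\delta>0$, then $\Pr(D\le K)\to0$ for every $K$. By (b), the error probability of every sequence of codes tends to $1$.

# 4 Multiple Access Networks

Write $H_j=H(U_j\mid U_1,\dots,U_{j-1})$, so that $H(U)=\sum_jH_j$. Given rates $R_j\ge0$, put $k_j=\lceil nR_j\rceil$.

## 4.1 Linear Source Codes

Setting the noise to zero turns Lemma 1 into a source coding theorem.

**Lemma 2** *Suppose that $R_j>H_j$ for every $j$, and let $A_j$ be uniform $k_j\times dn$ matrices. For each $i$, the sources $\mathbf U_1,\dots,\mathbf U_i$ can be decoded from $A_1\mathbf U_1,\dots,A_i\mathbf U_i$ with average error probability tending to $0$.*

*Proof:* Take $V=\mathbf U_j$, $N=0$, $T=(\mathbf U_1,\dots,\mathbf U_{j-1})$ and $\ell=k_j$. Then $\delta=H_j-R_j<0$. Decode the sources in order, using the earlier estimates in place of $T$. The first wrong estimate, if there is one, is made with the correct $T$. So the error probability is at most a sum of $i$ terms, each of which tends to $0$. □

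## 4.2 Linear Channel Codes

Making the message uniform turns Lemma 1 into a channel coding theorem. We bound the maximal error probability, because the outputs of a source code need not be uniform or independent.

**Lemma 3** *Suppose that $\sum_jR_j<C$. Let transmitter $j$ encode $v_j\in\mathbb F^{k_j}$ as $B_jv_j$, where $B_j$ is a uniform $n\times k_j$ matrix. Then the error probability, maximized over message tuples and averaged over the matrices, tends to $0$. If instead $\sum_jR_j>C$, every sequence of cooperative codes for a uniform message tuple has error probability tending to $1$.*

*Proof:* Stack the messages into one vector $v$. Then $\sum_jB_jv_j=Bv$, where $B=[B_1\ \cdots\ B_m]$ is uniform. Take $V$ uniform, $N=\mathbf Z$, $T=\mathbf S$ and $\ell=n$. Then
$$
\delta=\sum_jR_j+H(Z\mid S)-1=\sum_jR_j-C,
$$
which gives both claims for a uniform message. For fixed $B$, the decoder errs exactly when $p(\mathbf Z+Bw\mid\mathbf S)\ge p(\mathbf Z\mid\mathbf S)$ for some $w\ne0$. This event does not involve the message, so all messages have the same error probability. □

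The capacity region is thus $\{R\ge0:\sum_jR_j\le C\}$, with or without cooperation.

## 4.3 Joint Codes and Separation

The third substitution uses the actual sources and the actual noise.

**Theorem 1 (Main theorem)** *Consider the network of Section 2.1, with i.i.d. sources and independent i.i.d. noise.*

1. *If $H(U)<C$, the error probability of the joint linear code, averaged over uniform $n\times dn$ matrices $M_1,\dots,M_m$, tends to $0$.*
2. *If $H(U)<C$, there are separate linear codes whose error probability tends to $0$.*
3. *If $H(U)>C$, the error probability of every sequence of cooperative codes tends to $1$.*

*Proof:* Take $V=(\mathbf U_1,\dots,\mathbf U_m)$, $N=\mathbf Z$, $T=\mathbf S$ and $\ell=n$. The sources are independent of the noise, so
$$
\delta=H(U)+H(Z\mid S)-1=H(U)-C .
$$
Since $\sum_jM_j\mathbf U_j=[M_1\ \cdots\ M_m]V$, Lemma 1(a) gives part 1. Lemma 1(b), with $f(V)=\sum_j\mathbf X_j$, gives part 3.

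For part 2, choose $R_j>H_j$ with $\sum_jR_j<C$. Fix a source code in Lemma 2 and a channel code in Lemma 3, each no worse than its ensemble average. Their concatenation errs with probability at most the source code's error probability plus the channel code's maximal error probability. □

Part 1 is Theorems 12 and 13 of [1]. Parts 2 and 3 give Theorems 9–11, with the error probability above capacity tending to $1$ rather than merely staying away from $0$.

Independence over time was used only for the convergence of $\frac1n\log D$. The Shannon–McMillan theorem [15] states that $-\frac1n\log p(\mathbf W)$ converges in probability to the entropy rate for every stationary ergodic finite-alphabet process $W$. Applying it to the numerator and denominator of each conditional probability extends Theorem 1, with entropy rates, to jointly stationary ergodic sources and an independent stationary ergodic process $(Z,S)$. We do not address the extension to rings mentioned in a footnote of [1].

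The coding theorems of [1] leave aside the case $H(U)=C$. In the binary setting of that paper, Lemma 1 shows that separation holds there as well.

**Theorem 2** *Let $q=2$, let the sources and the additive or erasure noise be i.i.d. as in Section 2.1, and suppose that $H(U)=C$. Then either a separate linear code has zero error probability, or every sequence of cooperative codes has error probability at least $\frac12-o(1)$.*

*Proof:* See Appendix 1. □

## 4.4 Binary networks whose noise depends on the inputs

Let $m=q=2$, and allow the distribution of the additive noise to depend on the current input $x=(x_1,x_2)$. The channel is then described by four arbitrary numbers $\alpha_x=\Pr(Y=0\mid X=x)$ in $[0,1]$. As in [1], let $R^{CMA}$ be the maximum of $I(X_1,X_2;Y)$ over all input distributions, and let $R^{NSMA}$ be its maximum over product distributions. The next two results contain Theorems 14 and 15 of [1].

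**Theorem 3** *Every such channel satisfies $R^{NSMA}\ge\frac12R^{CMA}$. The largest possible value of $R^{CMA}-R^{NSMA}$ is $\frac12$ bit.*

*Proof:* See Appendix 2. □

**Theorem 4** *If the four numbers $\alpha_x$ are independent and uniform on $[0,1]$, then $R^{CMA}\ne R^{NSMA}$ with probability $\frac13$.*

*Proof:* See Appendix 2. □

# 5 Erasure Broadcast Networks

Now let one transmitter observe all the i.i.d. sources and send $\mathbf X\in\mathbb F^n$, without feedback. Receiver $j$ wants $\mathbf U_j$. Common information is included, since the vectors $U_j$ may share components. Each symbol reaches receiver $j$ with probability $c_j$ and is otherwise erased, independently over time and independently of the sources. Number the receivers so that $0<c_1\le\dots\le c_m\le1$.

**Theorem 5** *If $\sum_jH_j/c_j<1$, linear source codes followed by linear channel codes achieve vanishing error probability at all receivers. If $\sum_jH_j/c_j>1$, no sequence of codes does.*

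*Proof:* See Appendix 3. □

With independent uniform messages in place of the sources, the same proof gives the capacity region $\sum_jR_j/c_j\le1$ of [1, Lemma 5].

Our generator matrix is block diagonal, as in the time-sharing argument of [1]. This structure matters, although the wording of [1, Theorem 19] calls for a fully uniform matrix. Take $(c_1,c_2)=(\frac12,1)$ and $(R_1,R_2)=(0.1,0.6)$, which lies inside the region. With high probability, the roughly $n/2$ rows seen by receiver 1 are linearly independent even when restricted to the $0.6n$ columns of message 2. Its observation is then independent of message 1.

# 6 Conclusions

On a finite-field adder channel with independent noise, source coding, channel coding and joint coding all ask whether $\ell$ symbols can identify a message-noise pair. Lemma 1 answers this question in both directions. For i.i.d. sources and noise, the answers are given by the signs of $H_j-R_j$, of $\sum_jR_j-C$, and of $H(U)-C$. Separation holds because the source and channel quantities add up to the joint one.

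# Appendix 1

**Proof of Theorem 2:**
Use the triple from the proof of Theorem 1. Then $\log D$ is a sum of $n$ independent copies of
$$
-\log p(U)-\log p(Z\mid S)-1,
$$
which has mean $0$. If its variance is positive, the central limit theorem gives $\Pr(D\le K)\to\frac12$ for every $K>0$. By Lemma 1(b), the success probability of any sequence of codes has upper limit at most $\frac12$.

If the variance is zero, the independent terms $\log p(U)$ and $\log p(Z\mid S)$ are both constant. Thus $U$ is uniform on $2^{H(U)}$ points. For additive noise, $Z$ is constant or uniform. For erasures, $-\log p(Z\mid S)=S$, so $\varepsilon\in\{0,1\}$. Hence either $C=0$, or $C=1$ and the channel is noiseless up to a known shift.

If $C=0$, the sources are constant and nothing need be sent. If $C=1$, then $U$ takes two values, which differ in some bit. The transmitter holding that bit extracts it, which is the source code, and sends it uncoded, which is the channel code. The other transmitters send $0$. □

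# Appendix 2

Let $h$ be the binary entropy function. Under the input distribution $P$, the mutual information is
$$
I(P)=h\Big(\sum_xP(x)\alpha_x\Big)-\sum_xP(x)h(\alpha_x). \tag{2}
$$
This is concave in $P$ and lies in $[0,1]$.

**Proof of Theorem 3:**
Let $P$ attain $R^{CMA}$, and let $P'$ be obtained from $P$ by flipping the second input. Under $\frac12(P+P')$, the second input is uniform and independent of the first. By concavity,
$$
R^{NSMA}\ge I\big(\tfrac12(P+P')\big)\ge\tfrac12I(P)+\tfrac12I(P')\ge\tfrac12R^{CMA}.
$$
Since $R^{CMA}\le1$, the difference is at most $\frac12$.

For equality, take $(\alpha_{00},\alpha_{01},\alpha_{10},\alpha_{11})=(0,\frac12,\frac12,1)$. Equal uniform inputs give $R^{CMA}=1$. For independent inputs, put $a_j=\Pr(X_j=1)$ and $a=\frac12(a_1+a_2)$. Since $a_1a_2\le a^2$,
$$
I=h(a)-(2a-2a_1a_2)\le h(a)-2a(1-a).
$$
The right side is symmetric about $a=\frac12$. It is also concave, because $h''\le-4/\ln2<-4$. Its maximum is therefore its value at $a=\frac12$, which is $\frac12$. So $R^{NSMA}=\frac12$. □

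**Proof of Theorem 4:**
Almost surely the $\alpha_x$ are distinct. Call the inputs with the smallest and largest $\alpha_x$ *extreme*. If $P$ puts mass on another input, move that mass to the extreme inputs in the proportions that preserve $\sum_xP(x)\alpha_x$. By strict concavity of $h$, this strictly increases (2). So every maximizer is supported on the two extreme inputs. It charges both, since a point mass gives $I=0$ and a proper mixture of them gives $I>0$.

The maximum over product distributions is attained, so $R^{CMA}=R^{NSMA}$ exactly when some maximizer of (2) is a product. A distribution with two-point support is a product exactly when the two points agree in a coordinate. By symmetry, the extreme pair is uniform over the six pairs of inputs. Two of these pairs disagree in both coordinates. □

# Appendix 3

**Proof of Theorem 5:**
Suppose that $\sum_jH_j/c_j<1$. Choose $R_j>H_j$ and $\lambda_j>R_j/c_j$ with $\sum_j\lambda_j\le1$. Compress the sources as in Lemma 2, and give message $A_j\mathbf U_j$ a slot of $\lfloor n\lambda_j\rfloor$ channel uses. Its rate in the slot tends to $R_j/\lambda_j<c_j$. So Lemma 3, with one transmitter, provides a linear code that receiver $j$ can decode. Any receiver $i\ge j$ can imitate receiver $j$ by erasing further symbols at random. Receiver $i$ thus recovers messages $1,\dots,i$, and from them $\mathbf U_i$.

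For the converse, consider codes with vanishing error probability. Let $\mathbf Y^c$ be the output of an erasure channel that passes each symbol of $\mathbf X$ with probability $c$. Below, the subscript $i$ denotes time. For any function $W$ of the source blocks, define
$$
G(c,W)=\sum_{i=1}^nH\big(X_i\mid Y^c_1,\dots,Y^c_{i-1},W\big)\in[0,n].
$$
This is nonincreasing in $c$, because a worse output can be produced from a better one by further independent erasures. The erasure at time $i$ is independent of $\mathbf X$, $W$ and the earlier outputs, so the chain rule gives
$$
I(\mathbf X;\mathbf Y^c\mid W)=c\,G(c,W).
$$

Put $W_j=(\mathbf U_1,\dots,\mathbf U_j)$, with $W_0$ constant, and put $c_{m+1}=1$. By Fano's inequality, $H(\mathbf U_j\mid\mathbf Y^{c_j})=o(n)$. The output depends on the sources only through $\mathbf X$, so
$$
\begin{aligned}
nH_j-o(n)&\le I(\mathbf U_j;\mathbf Y^{c_j}\mid W_{j-1})\\
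&=I(\mathbf X;\mathbf Y^{c_j}\mid W_{j-1})-I(\mathbf X;\mathbf Y^{c_j}\mid W_j)\\
&\le c_j\big[G(c_j,W_{j-1})-G(c_{j+1},W_j)\big].
\end{aligned}
$$
Divide by $c_j$ and sum over $j$. The right side telescopes to $G(c_1,W_0)-G(1,W_m)\le n$. Hence $\sum_jH_j/c_j\le1$. □

# References

[1] S. Ray, M. Effros, M. Médard, R. Koetter, T. Ho, D. Karger and J. Abounadi, "On separation, randomness and linearity for network codes over finite fields," arXiv:cs/0603022, 2006.

[2] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inform. Theory*, vol. 26, pp. 648–657, 1980.

[3] P. Elias, "Coding for noisy channels," *IRE Convention Record*, part 4, pp. 37–46, 1955.

[4] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inform. Theory*, vol. 19, pp. 471–480, 1973.

[5] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inform. Theory*, vol. 28, pp. 585–592, 1982.

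[6] H. H. Permuter, T. Weissman and J. Chen, "New bounds for the capacity region of the finite-state multiple access channel," arXiv:0802.1380, 2008.

[7] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inform. Theory*, vol. 53, pp. 3498–3516, 2007.

[8] B. Nazer and M. Gastpar, "The case for structured random codes in network capacity theorems," arXiv:0802.0342, 2008.

[9] D. J. C. MacKay and R. M. Neal, "Good codes based on very sparse matrices," in *Cryptography and Coding*, Lecture Notes in Computer Science, vol. 1025, 1995.

[10] M. Hayashi and S. Watanabe, "Finite-length analyses for source and channel coding on Markov chains," arXiv:1309.7528, 2013.

[11] R. Yaguchi and M. Hayashi, "Finite-length bounds for joint source-channel coding with Markovian source and additive channel noise to achieve large and moderate deviation bounds," arXiv:1701.03305, 2017.

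[12] T. S. Han, *Information-Spectrum Methods in Information Theory*, Springer, 2003, Section 3.8.

[13] A. Seshadri, F. Leditzky, V. Siddhu and G. Smith, "On the separation of correlation-assisted sum capacities of multiple access channels," arXiv:2205.13538, 2022.

[14] A. Ghorbel, M. Kobayashi and S. Yang, "Content delivery in erasure broadcast channels with cache and feedback," arXiv:1602.04630, 2016.

[15] B. McMillan, "The basic theorems of information theory," *Ann. Math. Statist.*, vol. 24, pp. 196–219, 1953.
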